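# How Many Equilibria Does a Fisher Market with Earning Limits Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the equilibria of Fisher markets in which sellers have earning limits and goods are complements, as under CES utilities with $\rho<0$.

- The budgets, the limits and the sets of goods that buyers want define a simplicial complex $K$. Whatever the utilities, the number of equilibria is at least the sum of the reduced Betti numbers of $K$.
- If every buyer wants every good, this bound is the exact minimum, and it counts the solutions of a subset-sum problem. With $m$ buyers, $n>m$ sellers, and unit budgets and limits, *every* such market has at least $\binom{n-1}{m-1}$ equilibria.
- With unit budgets and limits and any connected pattern of wanted goods, $K$ is a matroid and the bound is the value of its Tutte polynomial at $(0,1)$. Existence is guaranteed exactly when the matroid has no coloop.
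- For generic limits, a non-contractible $K$ guarantees an equilibrium for all homogeneous concave utilities within a constant factor of Leontief.
- If limits are equal and CES buyers want every good, an $\varepsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

## 1. Introduction

In a Fisher market with earning limits, seller $j$ stops selling once he has earned $c_j$ and keeps the rest of his good. Cole and Gkatzelis [2015] used unit limits to approximate Nash social welfare. Devanur, Jain, Mai, Vazirani and Yazdanbod [2016] studied general limits and gave a convex program for linear and spending constraint utilities; see also Cole et al. [2017]. For these utilities all equilibria give the sellers the same earnings. An equilibrium exists whenever the buyers' money can be routed to goods they want without exceeding a limit [Bei et al. 2019].

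Later work has stayed with substitutes. Garg, Husić and Végh [2019] compute approximate equilibria under weak gross substitutes. Garg, Hoefer and Mehlhorn [2018] show that adding utility limits to a linear market can make the equilibrium set non-convex. Devanur et al. note that their method does not reach Leontief or CES utilities, and we know of no earlier existence criterion or count for complements.

Under complements, ample limits do not suffice for existence. Take one buyer with one dollar and utility $\min(x_1/2,x_2)$, and limits $1/2$ and $2$. Seller 2 must earn a positive amount below his limit, so he sells his whole unit. The buyer then needs two units of good 1, so there is no equilibrium. Uniqueness is also in doubt, since a seller who is short of his limit may reach it by selling less at a higher price. How many equilibria do the budgets and limits force, regardless of the utilities?

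We show that the answer is governed by the topology of a complex $K$, whose faces are the sets of sellers whose limits can all be paid with money to spare. The equilibria correspond to distinct faces of $K$, and every homology basis element of $K$ forces one of them. When buyers want all goods, the minimum number of equilibria over complementary utilities is exactly
$$\#\{S\subseteq\{2,\dots,n\}:\ M-c_1\le c(S)<M\}.$$
Here $M$ is the total money, $c_1$ is the smallest limit and $c(S)=\sum_{j\in S}c_j$. Since the equilibrium set is finite and can be exponentially large, it is not in general a continuous image of the optimal set of a convex program.

Particular economies with many equilibria are known, both for exchange [Gauthier et al. 2021] and for chores [Bogomolnaia et al. 2017]. Our lower bounds hold in every instance, with no genericity assumption. By comparison, the index theorem of Dierker [1972] gives only an odd number of equilibria in a regular exchange economy.

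Our proof attaches to each face of $K$ a variant of the Eisenberg–Gale program that is convex in the logarithms of the allocation. Devanur et al. take logarithms on the dual side. Cheung, Cole and Tao [2018] observed that complements reverse the curvature of a Shmyrev-type potential. The KKT conditions of our programs partition $K$ into intervals, which brings in discrete Morse theory [Forman 1998]. We borrow this step from Bauer and Edelsbrunner [2017], who use it for smallest enclosing spheres. Section 6 adapts the deformation method of critical point theory, as in Bartsch and Li [1997].

## 2. Models

There is a set $A$ of $n$ goods, each in unit supply and with its own seller, and a set $B$ of $m$ buyers. Seller $j$ has limit $c_j>0$. Buyer $i$ has money $m_i>0$, wants a nonempty set $A_i\subseteq A$, and has a utility function $f_i:\mathbb R_+^{A_i}\to\mathbb R_+$.

An allocation $x$ specifies $x_{ij}\ge0$ for $j\in A_i$. We write $X_j=\sum_i x_{ij}$ for the amount of $j$ sold and $q_j=p_jX_j$ for the seller's earnings at prices $p\ge0$. The pair $(p,x)$ is an *equilibrium* if each $x_i$ is an optimal bundle at $p$ and
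$$X_j\le1,\qquad q_j=\min(p_j,c_j)\qquad\text{for all }j.$$
Its *capped set* is $\{j:p_j>c_j\}$. It is *strict* if $p_j\ne c_j$ for all $j$.

For $T\subseteq A$, write $c(T)$ and $q(T)$ for sums over $T$. Let $M(T)$ be the total money of the buyers who want some good in $T$, and let $M=M(A)$.

We make two assumptions throughout. First, the bipartite graph joining each buyer to her wanted goods is connected; otherwise the market splits. Second, $c(A)>M$. If $c(A)<M$ there is no equilibrium, and if $c(A)=M$ the earnings are forced.

We call $f_i$ a *bottleneck utility* if it is continuous, concave, nondecreasing and homogeneous of degree one, and for some $\gamma\ge1$,
$$\gamma^{-1}\min_{j\in A_i}x_j\ \le\ f_i(x)\ \le\ \gamma\min_{j\in A_i}x_j .$$
Leontief utilities $\min_j x_j/w_{ij}$ are examples. A bottleneck utility is *complementary* if it also satisfies the following.

1. It is continuously differentiable with positive partial derivatives on the open orthant.
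2. The function $\varphi_i(\xi)=\log f_i(e^{\xi})$ is concave, and strictly concave on every line not parallel to $(1,\dots,1)$.

Every CES utility $(\sum_{j\in A_i}a_{ij}x_j^{\rho_i})^{1/\rho_i}$ with $a_{ij}>0$ and $\rho_i<0$ is complementary, because its $\varphi_i$ is a negative multiple of a log-sum-exp function. Different buyers may have different exponents.

The *earning complex* of the market is
$$K=\{S\subseteq A:\ c(T)<M(T)\text{ for every nonempty }T\subseteq S\}.$$
It depends on the utilities only through the sets $A_i$. Fix any field, and let $\beta_k=\dim\tilde H_{k-1}(K)$. Thus $\beta_k$ is the dimension of the $k$th homology of the chain complex that has the $k$-element faces in degree $k$, including the empty face in degree $0$. The complex $\{\emptyset\}$ has $\beta_0=1$ and is not contractible.

## 3. A convex program for each face

In this section all utilities are complementary. For $S\subseteq A$, consider the following program, which rewards withholding the goods in $S$:
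$$\max\ F_S(x)=\sum_i m_i\log f_i(x_i)-\sum_{j\in S}c_j\log X_j\quad\text{s.t.}\quad \forall j,\ \log X_j\le0;\qquad x>0.\tag{$P_S$}$$
In the variables $\xi_{ij}=\log x_{ij}$, each $\log f_i$ is concave and each $\log X_j$ is convex. So $(P_S)$ is a convex program in $\xi$, and it satisfies Slater's condition.

An optimal bundle has positive utility and hence positive coordinates. By concavity and Euler's identity, $x_i$ is optimal at $p$ if and only if $x_i>0$ and
$$p_j=m_i\,\partial_jf_i(x_i)/f_i(x_i)\qquad\forall j\in A_i.\tag{1}$$
Prices at which all bundles of $x$ are optimal are therefore positive and determined by $x$.

Call $x$ *admissible* if such prices exist, $X_j\le1$ for all $j$, and $q_j=c_j$ whenever $X_j<1$. For admissible $x$, put
$$R(x)=\{j:X_j<1\}\ \subseteq\ E(x)=\{j:q_j\ge c_j\}.$$
The equilibria are exactly the admissible allocations with $q\le c$, and their capped set is $R(x)$. The strict equilibria are exactly the admissible allocations with $R(x)=E(x)$.

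**Lemma 3.1.** *An allocation $x$ is optimal for $(P_S)$ if and only if it is admissible and $R(x)\subseteq S\subseteq E(x)$.*

*Proof.* A feasible $x$ is optimal if and only if there are multipliers $\nu_j$ satisfying the KKT conditions in the variables $\xi$:

1. $m_i\,\partial_jf_i(x_i)/f_i(x_i)=(\nu_j+c_j\mathbf 1[j\in S])/X_j$ for all $i$ and $j\in A_i$.
2. $\nu_j\ge0$ for all $j$.
3. $X_j<1\Rightarrow\nu_j=0$.

The first condition says that (1) holds for all buyers, with earnings $q_j=\nu_j+c_j\mathbf 1[j\in S]$. The second then says that $q_j\ge c_j$ on $S$. Since $q_j>0$, the third says that $X_j<1$ implies $j\in S$ and $q_j=c_j$. ∎

**Lemma 3.2.** *For every $S\in K$, program $(P_S)$ has a unique optimal solution $x^S$.*

*Proof.* Choose $\delta\in(0,1)$ with $c(T)\le(1-\delta)M(T)$ for all $T\subseteq S$. By the supply–demand form of Hall's theorem, there are payments $b_{ij}\ge0$, for $j\in A_i\cap S$, such that $\sum_ib_{ij}=c_j$ for $j\in S$ and $\sum_jb_{ij}\le(1-\delta)m_i$.

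For feasible $x$ let $\mu_i=\min_j\xi_{ij}\le0$. Then $\log f_i(x_i)\le\log\gamma+\mu_i$, and $c_j\log X_j\ge\sum_ib_{ij}\mu_i$ for $j\in S$. Hence
$$F_S(x)\le M\log\gamma+\delta\sum_im_i\mu_i.\tag{2}$$
The feasible superlevel sets are thus compact in $\xi$, and an optimum $x$ exists.

Let $q$ and $\nu$ be its earnings and multipliers. Define
$$\Lambda(x')=\sum_im_i\log f_i(x_i')-\sum_jq_j\log X_j'.$$
This function is concave in $\xi'$ and stationary at $x$. So every feasible $x'$ satisfies
$$F_S(x')=\Lambda(x')+\sum_j\nu_j\log X_j'\ \le\ \Lambda(x')\ \le\ \Lambda(x)=F_S(x).\tag{3}$$

If $x'$ is also optimal, then $\Lambda$ is constant on the segment from $\xi$ to $\xi'$, and each of its concave terms is affine there. Let $d=\xi'-\xi$. The term of buyer $i$ forces $d_{ij}$ to be independent of $j$. Since $q_j>0$, the term of good $j$ forces $d_{ij}$ to be independent of $i$. By connectivity, all $d_{ij}$ equal one number $t$. Then $0=F_S(x')-F_S(x)=t\,(M-c(S))$, and $c(S)<M$ gives $t=0$. ∎

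## 4. Existence and Multiplicity

### 4.1 Complementary utilities

For admissible $x$, let $I(x)=\{S:R(x)\subseteq S\subseteq E(x)\}$. For $S\in K$, let $\operatorname{val}(S)$ be the optimal value of $(P_S)$.

**Lemma 4.1.** *The intervals $I(x)$, over all admissible $x$, partition $K$. For faces $S\subseteq S'$ we have $\operatorname{val}(S)\le\operatorname{val}(S')$, with equality if and only if $S$ and $S'$ lie in the same interval.*

*Proof.* We first check that $E(x)\in K$. Let $T\subseteq E(x)$ be nonempty. Then $T\ne A$, because $q(A)=M<c(A)$. By connectivity, some buyer wants both a good in $T$ and a good outside $T$. She spends a positive amount on the latter, so $c(T)\le q(T)<M(T)$.

Hence $I(x)\subseteq K$. By Lemmas 3.1 and 3.2, a face $S$ lies in $I(x)$ exactly when $x=x^S$. This proves the partition.

For $S\subseteq S'$,
$$\operatorname{val}(S)=F_S(x^S)\le F_{S'}(x^S)\le\operatorname{val}(S').$$
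Equality makes $x^S$ optimal for $(P_{S'})$, so the two faces share an interval. Conversely, $F_S(x)=F_{R(x)}(x)$ for all $S\in I(x)$, because $X_j=1$ outside $R(x)$. ∎

**Theorem 4.2.** *In a market with complementary utilities:*

1. *Every capped set is a face of $K$, and different equilibria have different capped sets.*
2. *For every $k$, at least $\beta_k$ strict equilibria have exactly $k$ capped sellers.*
3. *If $K$ is not contractible, a strict equilibrium exists.*

*Proof.* An equilibrium $x$ with capped set $S$ has $S=R(x)\in I(x)$. So $S\in K$ and $x=x^S$, which proves part 1.

List the intervals in nondecreasing order of value. By Lemma 4.1, the union of each initial segment of the list is a subcomplex. This filters the chain complex of $K$.

The quotient contributed by $I(x)$ is the augmented chain complex of the full simplex on $E(x)\setminus R(x)$, shifted by $|R(x)|$. If $R(x)\ne E(x)$, it has no homology. If $R(x)=E(x)$, its homology has dimension one and lies in degree $|R(x)|$. By the long exact sequence, $\beta_k$ is at most the sum of the dimensions of the degree-$k$ homology of these quotients. That sum counts the strict equilibria with $k$ capped sellers, which proves part 2.

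Finally, suppose no interval is a singleton. The first interval contains $\emptyset$ and is then a nonempty simplex. When a later interval $I(x)$ is added, its members are the only faces present that contain $R(x)$, so deleting it is a simplicial collapse. Thus $K$ collapses to a simplex, which proves part 3. ∎

In a strict equilibrium the capped set is $\{j:q_j=c_j\}$. The equilibria in part 2 therefore have pairwise different earning vectors.

### 4.2 Leontief utilities

**Corollary 4.3.** *With Leontief utilities, there are at least $\beta_k$ sets $S$ of size $k$ for which some equilibrium has $p_j\ge c_j$ on $S$ and $p_j\le c_j$ off $S$.*

*Proof.* For $\rho=-1,-2,\dots$, replace $f_i=\min_jx_j/w_{ij}$ by $f_i^\rho=(\sum_j(x_j/w_{ij})^\rho)^{1/\rho}$. Then $n^{1/\rho}f_i\le f_i^\rho\le f_i$, so one $\gamma$ serves for all $\rho$. By Theorem 4.2, at least $\beta_k$ faces $S$ of size $k$ are capped sets for infinitely many $\rho$.

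Fix such an $S$. The allocation $x_{ij}=1/m$ bounds $\operatorname{val}(S)$ below uniformly in $\rho$. So (2) keeps the equilibrium allocations away from zero, and the prices $p_j\le M/X_j$ are bounded. Take a limit point $(p,x)$.

The sellers' conditions and the stated price inequalities pass to the limit. If $p\cdot y\le m_i$, then for each $\varepsilon\in(0,1)$ the bundle $(1-\varepsilon)y$ is eventually affordable. Hence $f_i(x_i)\ge f_i(y)$, and $x_i$ is optimal. ∎

## 5. Tightness

### 5.1 Making one good scarce

The next two lemmas hold for all bottleneck utilities. Let $e_i(p)=\inf\{p\cdot x:f_i(x)\ge1\}$ be the cost of one unit of utility. It is nondecreasing, homogeneous and upper semicontinuous, and
$$\gamma^{-1}\max_{j\in A_i}p_j\le e_i(p)\le\gamma\sum_{j\in A_i}p_j.$$
An optimal bundle costs $m_i$ and has utility $m_i/e_i(p)$.

**Lemma 5.1.** *Consider a sequence of price vectors with optimal bundles for all buyers. Suppose the prices in a set $U$ tend to infinity and the others stay bounded. Then $q(U)\to M(U)$.*

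*Proof.* Fix a buyer $i$ who wants a good in $U$. Let $\pi$ be the price vector on $A_i$, scaled to have largest entry 1. Let $\hat\pi$ be $\pi$ with the entries outside $U$ set to zero. By the definition of $e_i$, the buyer spends at least $m_i\,e_i(\hat\pi)/e_i(\pi)$ on $U$.

Along any subsequence with $\pi\to\bar\pi$, we also have $\hat\pi\to\bar\pi$. For each $\varepsilon\in(0,1)$, eventually $\hat\pi\ge(1-\varepsilon)\bar\pi$. Therefore
$$\liminf e_i(\hat\pi)\ge e_i(\bar\pi)\ge\limsup e_i(\pi),$$
and $e_i(\bar\pi)>0$. So her spending on $U$ tends to $m_i$. ∎

To make good $j$ *scarcer by a factor $t$* is to replace $x_j$ by $x_j/t$ in every utility function. This preserves $K$, complementarity and CES exponents.

**Lemma 5.2.** *If good $j$ is made scarcer by a large enough factor, the capped set $S$ of every equilibrium satisfies $S\cup\{j\}\notin K$.*

*Proof.* Otherwise one set $S$ with $S\cup\{j\}\in K$ is a capped set for a sequence $t\to\infty$. Multiply $p_j$ by $t$ and divide each $x_{ij}$ by $t$. The new bundles are optimal for the original utilities at the new prices, and earnings are unchanged.

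A buyer who wants $j$ has utility at most $\gamma/t$, so the new prices are unbounded. Pass to a subsequence on which the prices in a nonempty set $U$ tend to infinity and the others stay bounded. Each good $l\notin S\cup\{j\}$ has price at most $c_l$, so $U\subseteq S\cup\{j\}$. Lemma 5.1 now gives $M(U)=\lim q(U)\le c(U)$, contradicting $S\cup\{j\}\in K$. ∎

### 5.2 Every buyer wants every good

Suppose $A_i=A$ for all $i$, so that $K=\{S:c(S)<M\}$. Let seller 1 have the smallest limit, and put
$$D=\{S\subseteq A\setminus\{1\}:\ M-c_1\le c(S)<M\}.$$

**Theorem 5.3.** *For all complementary utilities, the market has at least $|D|$ equilibria. It has exactly $|D|$ once good 1 is made scarce enough. In particular, an equilibrium exists for all complementary utilities if and only if $D\ne\emptyset$.*

*Proof.* We compute the homology by the near-cone argument of Björner and Kalai [1988]. Each $S\in D$ is a maximal face, because adding a seller adds at least $c_1$ to $c(S)$. So $K\setminus D$ is a subcomplex. It is closed under adding seller 1, so its augmented chain complex has no homology. The quotient has basis $D$ and zero boundary map. Hence $\beta_k=|\{S\in D:|S|=k\}|$, and Theorem 4.2 gives the lower bound.

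The faces $S$ with $S\cup\{1\}\notin K$ are exactly the members of $D$. Lemma 5.2 and Theorem 4.2(1) therefore give the matching upper bound. ∎

It follows that deciding whether given budgets and limits guarantee an equilibrium is NP-complete. A member of $D$ is a certificate. For hardness, take a Subset Sum instance with positive integers $c_2,\dots,c_n$ and target $Z\le c_2+\dots+c_n$. With $c_1=1$ and $M=Z+\frac12$, its solutions are the members of $D$.

**Corollary 5.4.** *Suppose all limits equal $c$, and let $k$ be the integer with $kc<M\le(k+1)c$. For complementary utilities, the number of equilibria lies between*
$$\binom{n-1}{k}\qquad\text{and}\qquad\sum_{l=0}^k\binom nl .$$
*For each $\rho<0$, both bounds are attained by CES utilities with exponent $\rho$. In every instance, a uniformly random set of $k$ sellers is a capped set with probability at least $1-k/n$.*

*Proof.* Here $K$ consists of the sets of size at most $k$, and $\beta_k=|D|=\binom{n-1}k=(1-k/n)\binom nk$. By Theorems 4.2 and 5.3, it remains only to attain the upper bound.

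Give every buyer the utility $(\sum_jx_j^\rho)^{1/\rho}$. Spending on $j$ is then proportional to $p_j^r$, where $r=\rho/(\rho-1)\in(0,1)$. For $S\in K$, let $s=(M-|S|c)/(n-|S|)$, which lies in $(0,c)$. Set $p_j=s$ off $S$ and $p_j=s(c/s)^{1/r}>c$ on $S$. Earnings are $s$ off $S$ and $c$ on $S$, so this is an equilibrium with capped set $S$. ∎

### 5.3 Unit budgets and unit limits

Now let the sets $A_i$ be arbitrary and let $m_i=c_j=1$, as in the application to Nash social welfare. Our standing assumptions say that the market is connected and $n>m$. A set $S$ is a face exactly when every nonempty $T\subseteq S$ is wanted by at least $|T|+1$ buyers in total.

We use two published facts. First, these sets are the independent sets of a matroid, the hypergraphic matroid [Lorea 1975]. Second, the independence complex of a matroid of rank $k$ with Tutte polynomial $\mathsf T$ has $\beta_k=\mathsf T(0,1)$ and no other reduced homology. This number is positive if and only if the matroid has no *coloop*, that is, no element lying in every basis [Björner 1992].

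**Theorem 5.5.** *With unit budgets and limits and complementary utilities, at least $\mathsf T(0,1)$ bases are capped sets of equilibria. An equilibrium exists for all complementary utilities if and only if the matroid has no coloop.*

*Proof.* The count, and existence in the absence of coloops, follow from Theorem 4.2. If $j$ is a coloop, then $S\cup\{j\}\in K$ for every face $S$. By Lemma 5.2 and Theorem 4.2(1), making $j$ scarce enough leaves no equilibrium. ∎

For example, suppose each good is wanted by exactly two buyers. The goods are then the edges of a multigraph on the buyers, and the faces are its forests. Existence is guaranteed exactly when this multigraph has no bridge.

## 6. Existence for General Bottleneck Utilities

For general bottleneck utilities, the programs $(P_S)$ need not be convex. The existence criterion nevertheless survives for generic limits.

**Theorem 6.1.** *Suppose all buyers have bottleneck utilities and $c(T)\ne M(T)$ for every nonempty $T$. If $K$ is not contractible, an equilibrium exists.*

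*Proof.* For supplies $s>0$, let
$$V(s)=\max\Big\{\sum_im_i\log f_i(x_i):X_j\le s_j\ \forall j\Big\}.$$
This function is finite and concave. Its supergradients are the optimal Lagrange multipliers, and these are equilibrium prices of the ordinary Fisher market with supplies $s$ [Eisenberg 1961]. For $\lambda\in\mathbb R_+^n$ define
$$h(\lambda)=V(e^{-\lambda})+c\cdot\lambda,\qquad Q(\lambda)=\{(p_je^{-\lambda_j})_j:\ p\in\partial V(e^{-\lambda})\},$$
$$Z(\lambda)=\{z\ge0:\ z_j=0\text{ whenever }\lambda_j>0\}.$$
The set $Q(\lambda)$ consists of earning vectors, each summing to $M$. It is nonempty, compact, convex and upper semicontinuous in $\lambda$.

If $c-q\in Z(\lambda)$ for some $q\in Q(\lambda)$, we have an equilibrium with earning limits. Indeed, $q_j=c_j<p_j$ when $\lambda_j>0$, and $q_j=p_j\le c_j$ when $\lambda_j=0$. We assume that there is no equilibrium and show that $K$ is contractible.

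*Step 1: a uniform gap.* We claim that for some $\varepsilon>0$, the sets $c-Q(\lambda)$ and $Z(\lambda)$ are at distance at least $2\varepsilon$ for all $\lambda$.

Otherwise take a sequence of pairs $(\lambda,q)$, with $q\in Q(\lambda)$, along which the distance from $c-q$ to $Z(\lambda)$ tends to zero. We may assume $q\to\bar q$ and $\lambda\to\bar\lambda\in[0,\infty]^n$. Then $\bar q\le c$, with equality wherever $\bar\lambda_j>0$.

If $\bar\lambda$ is finite, we obtain an equilibrium. If not, the prices $p_j=q_je^{\lambda_j}$ tend to infinity on $U=\{j:\bar\lambda_j=\infty\}$ and are bounded elsewhere. Lemma 5.1 gives $M(U)=\bar q(U)=c(U)$, which is excluded.

*Step 2: a descending flow.* Separate the two convex sets at a point $\lambda$. This gives a unit vector $v$ such that $(c-q)\cdot v\le-2\varepsilon$ for all $q\in Q(\lambda)$, and $v_j\ge0$ whenever $\lambda_j=0$. The same $v$ has both properties, with $-\varepsilon$ in place of $-2\varepsilon$, at nearby points of the orthant.

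A smooth partition of unity combines these vectors into a locally Lipschitz field of norm at most 1 with the same properties. Its flow $\Phi_\tau$ exists for all $\tau\ge0$ and preserves the orthant. By the supergradient inequality, the right derivative of $h$ along the flow is at most $-\varepsilon$. So
$$h(\Phi_\tau\lambda)\le h(\lambda)-\varepsilon\tau.\tag{4}$$

*Step 3: a map to $K$.* Let
$$g(\lambda)=c\cdot\lambda-\sum_im_i\max_{j\in A_i}\lambda_j=\int_0^\infty\big(c(T_u)-M(T_u)\big)\,du,\qquad T_u=\{j:\lambda_j>u\}.$$
The bottleneck inequalities and the allocation $x_{ij}=s_j/m$ give $|h-g|\le C$, where $C=M\log(\gamma m)$.

Realize $K$ as the set $|K|$ of points of the unit simplex $\Delta$ whose support is a face. The integral shows that $|K|$ lies in $\Omega=\{\lambda\ge0:g(\lambda)<0\}$.

Given $\lambda\in\Omega$, let each buyer put all her money on a wanted good with largest $\lambda_j$. The resulting earning vector $y$ satisfies $(y-c)\cdot\lambda>0$, and $y(T)\le M(T)$ for all $T$. These conditions are convex in $y$ and open in $\lambda$. A partition of unity therefore gives a continuous $y(\lambda)$ on $\Omega$ satisfying them.

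Let $\theta(\lambda)$ be the nonzero vector with entries $\lambda_j\max(y_j(\lambda)-c_j,0)$, scaled to lie in $\Delta$. Every nonempty subset $T$ of its support has $c(T)<y(T)\le M(T)$. So $\theta:\Omega\to|K|$ is continuous, and the support of $\theta(\lambda)$ is contained in that of $\lambda$.

*Step 4: the contraction.* Points with $h<-C$ lie in $\Omega$. By (4) such points exist, so $|K|$ is nonempty. By compactness, we can choose $t>0$ with $h<-C$ on $t|K|$, and then $\tau$ with $h<-C$ on $\Phi_\tau(t\Delta)$.

The identity of $|K|$ is homotopic to $\lambda\mapsto\theta(t\lambda)$ along straight lines, which stay within faces. The flow gives a homotopy from this map to $\lambda\mapsto\theta(\Phi_\tau(t\lambda))$. The last map extends to all of $\Delta$, so it is null-homotopic. Thus $K$ is contractible. ∎

## 7. Polynomial Time Computation for Equal Limits

### 7.1 Overview

We return to the setting of Corollary 5.4: every buyer wants every good, all limits equal $c$, and $kc<M\le(k+1)c$. It suffices to solve $k+1$ convex programs.

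**Lemma 7.1.** *Let $J$ be any set of $k+1$ sellers. Among its $k$-element subsets, any one of largest value is the capped set of a strict equilibrium.*

*Proof.* Let $S=J\setminus\{j\}$ be such a subset, and let $x=x^S$. Since $S$ is a maximal face, $E(x)=S$.

Suppose there is some $l\in S\setminus R(x)$. Then $R(x)\subseteq J\setminus\{l\}$, so
$$\operatorname{val}(J\setminus\{l\})\ge\operatorname{val}(R(x))=\operatorname{val}(S).$$
Equality holds by the choice of $S$. Lemma 4.1 then gives $J\setminus\{l\}\subseteq E(x)=S$, which is false because $j\in J\setminus\{l\}$. Hence $R(x)=E(x)$. ∎

Call $p>0$ an *$\varepsilon$-equilibrium* if the optimal bundles at $p$ satisfy
$$\operatorname{err}(p):=\max_j\big|\log q_j-\log\min(p_j,c)\big|\le\varepsilon.$$

**Theorem 7.2.** *In this setting, let the buyers have CES utilities with exponents from a fixed finite set of negative rationals, and let the input be rational of length $L$. An $\varepsilon$-equilibrium can be computed in time polynomial in $L$ and $\log(1/\varepsilon)$.*

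The proof takes up the rest of this section. We fix $J$, approximately solve $(P_S)$ for each of its $k$-element subsets $S$, and keep the best resulting prices. Only the set $S$ from Lemma 7.1 needs analysis. Let $(p^*,x^*)$ be its equilibrium. We write $\Gamma$ for computable bounds of the form $2^{\operatorname{poly}(L)}$, which may change from line to line.

### 7.2 Bounding box

At prices $p$, buyer $i$ spends
$$b_{ij}=m_i\,\frac{\alpha_{ij}p_j^{r_i}}{\sum_l\alpha_{il}p_l^{r_i}}$$
on good $j$, where $\alpha_{ij}=a_{ij}^{1/(1-\rho_i)}$ and $r_i=\rho_i/(\rho_i-1)\in(0,1)$.

At $p^*$, the sellers outside $S$ earn $M-kc\ge1/\Gamma$ in total. So $b_{il}\ge1/\Gamma$ for some buyer $i$ and some $l\notin S$. Since $p_l^*\le c$, the formula gives $p_j^*\le\Gamma$ for all $j$.

It follows that $p_j^*\ge b_{ij}\ge(p_j^*)^{r_i}/\Gamma$ for all $i$ and $j$. As $r_i<1$ is fixed, this gives $p_j^*\ge1/\Gamma$. Hence all $q_j^*$ and $x_{ij}^*$ are at least $1/\Gamma$.

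Thus $\xi^*$ lies in a box $[-W,0]^{mn}$ with $W=\operatorname{poly}(L)$. Taking $W\ge1+\log m$ ensures that the feasible part of the box contains a unit cube. On this region, the ellipsoid method [Grötschel et al. 1988] finds a feasible $\xi$ with value within $\eta\in(0,1)$ of the optimum in time $\operatorname{poly}(L,\log(1/\eta))$.

### 7.3 Recovering prices

Let $d=\xi-\xi^*$, and let $\Lambda$ be defined at $x^*$ as in Lemma 3.2. By (3),
$$\eta\ \ge\ \big(\Lambda(x^*)-\Lambda(x)\big)+\sum_{j\notin S}q_j^*\,|\log X_j|,\tag{5}$$
and both terms are nonnegative.

The second derivative of a log-sum-exp function in a given direction is a weighted variance of the coordinates of that direction. On the box, all weights arising in $\Lambda$ are at least $1/\Gamma$. Since $\Lambda$ is stationary at $\xi^*$, the first term of (5) is at least $(d_{ij}-d_{i'j'})^2/\Gamma$ whenever $i=i'$ or $j=j'$.

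All entries of $d$ therefore lie within $\Gamma\sqrt\eta$ of one number $t$. For $l\notin S$ we have $X_l^*=1$, so $|\log X_l-t|\le\Gamma\sqrt\eta$. The second term of (5) gives $|\log X_l|\le\Gamma\eta$. Hence $\|d\|_\infty\le\Gamma\sqrt\eta$.

Define $p$ from the bundle of buyer 1 by (1). In the maximum norm, $\log p$ is a $(1+2|\rho_1|)$-Lipschitz function of $\xi$, and $\operatorname{err}$ is a 3-Lipschitz function of $\log p$. So $\eta=(\varepsilon/\Gamma)^2$ gives $\operatorname{err}(p)\le\varepsilon/2$, even after rounding $p$ to polynomially many bits.

Finally, evaluate $\operatorname{err}$ to within $\varepsilon/4$ for each of the $k+1$ candidates and return one with the smallest estimate. Its error is at most $\varepsilon$. This proves Theorem 7.2. ∎

## 8. Discussion

We have shown that the Betti bound is the exact minimum only when every buyer wants every good. For unit budgets and limits it decides whether existence is guaranteed, but we do not know whether some utilities always give exactly $\mathsf T(0,1)$ equilibria.

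In general $K$ can be complicated. Take the goods to be the vertices of a connected graph and the buyers to be its edges, with unit budgets and $c_j=\deg(j)-1/(2n)$. Then $K$ is the independence complex of the graph. It would be interesting to determine the minimum number of equilibria in such markets.

On the algorithmic side, Section 7 uses equal limits. With unequal limits, can an equilibrium be found in polynomial time once a member of $D$ is given?
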